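# Limits of Graph-Guided Priors for High-Dimensional Gaussian Regression with Network-Structured Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse Gaussian linear regression in which the covariates follow a graphical model. The prior on the coefficients may depend on the graph in any way, but not on the numerical values of the covariance matrix. This covers the usual Markov random field priors at every coupling strength. We assume $p\ge n$, at most $s=o(n/\log p)$ nonzero coefficients, bounded signal norm, well-conditioned covariance and known noise variance, and we require $\ell_2$ posterior consistency. For $\log p\le r=o(s)$, we prove that uniform sup-norm contraction at rate $\sqrt{r/n}$ is possible if and only if there is a set of $o(n)$ vertices outside which every vertex has $O(r)$ neighbors. On a $d$-regular graph with $d\le s$, the best rate is $\sqrt{(d+\log p)/n}$, while the minimax rate is $\sqrt{\log p/n}$. The former is also the best rate when a directed acyclic graph (DAG) with known ordering, moral degree at most $d<s$ and sufficiently strong edges is selected jointly with the coefficients. For $p\ge n^{10}$, a weaker polynomial loss persists on some graphs even if the prior knows all the variances.

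## 1. Introduction

Spike and slab priors (George and McCulloch, 1993) are a standard tool for regression with more predictors than observations. In genomics the predictors are often linked by a network, and it is natural to let that network guide the prior. Li and Zhang (2010) and Stingo and Vannucci (2011) do so for a known graph, through a Markov random field (MRF) prior on the inclusion indicators. Peterson, Stingo and Vannucci (2016) learn the graph together with the regression.

Cao and Lee (2020) establish joint variable and DAG selection consistency for a model of this kind. They require every nonzero coefficient to be large, and their conditions permit the MRF coupling to be zero. Their consistency theorems thus leave open the question that motivates these models: how much can a prior gain from the graph?

We address this question when weak effects are allowed. Exact support recovery is then impossible, and we ask how large a coefficient must be for the posterior to distinguish it from zero. Sup-norm contraction measures this. For a frequentist the graph is enough, since regressing the response on each predictor and its neighbors gives the minimax rate. We show that a posterior cannot in general match this, however its prior uses the graph.

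The closest earlier work concerns priors that are independent of the covariate distribution. Robins and Ritov (1997) and Ritov et al. (2014) exhibit their failure in semiparametric problems. Hahn et al. (2018), Linero (2021) and DiTraglia and Liu (2025) study the bias that independent shrinkage priors cause in a treatment effect. Yang (2019) and Castillo et al. (2024) remove this bias for prespecified coordinates through design-dependent priors, and Chen, Fang and Liu (2025) correct the posterior draws. Castillo, Schmidt-Hieber and van der Vaart (2015) prove sup-norm contraction under mutual coherence, which excludes strongly correlated neighbors. Nandy and Sen (2023) analyze Bayes-optimal estimation when a graph and the coefficients are generated from common latent variables. To our knowledge, no earlier work determines what is achievable by the class of all priors that use the graph.

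Theorem 1 gives a lower bound for every such prior with an $\ell_2$-consistent posterior. Theorem 2 gives an explicit prior and an upper bound for sparsity up to $o(n/\log p)$, without a beta-min or coherence condition. Together they yield a necessary and sufficient condition on the graph for each rate $\sqrt{r/n}$ with $\log p\le r=o(s)$ (Theorem 3). Theorem 4 treats an unknown DAG with sufficiently strong edges, and Theorem 5 treats priors that also know the variances.

Section 2 reviews the covariate models and Section 3 specifies the priors. The results are stated in Section 4 and discussed in Section 5. Proofs are in the Supplementary Material.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, and $X_T$ for the columns of $X$ indexed by $T$.

### 2.1 Gaussian graphical models

Let $H$ be an undirected graph on $\{1,\dots,p\}$, and let $N_j$ be the set of neighbors of $j$. A precision matrix $\Omega$ is *compatible* with $H$ if $\Omega_{jk}=0$ whenever $j\ne k$ are not adjacent. Define the *residual degree*
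$$
d(H,N)=\min_{|A|\le N}\ \max_{1\le j\le p}|N_j\setminus A| .
$$
The maximum includes the vertices in $A$.

### 2.2 DAG models and the DAG-Wishart distribution

As in Cao and Lee (2020), the edges of a DAG $\mathscr D$ point from larger to smaller vertices. Its Gaussian model consists of the matrices $\Omega=LD^{-1}L^T$, where $D$ is positive diagonal, $L$ is unit lower triangular, and an off-diagonal entry $L_{ki}$ vanishes unless $k\in pa_i(\mathscr D)$. Such a matrix is compatible with the *moral graph*, which joins vertices that are adjacent or share a child.

We use the DAG-Wishart distribution of Ben-David et al. (2016) with scale $I_p$ and shapes $|pa_i(\mathscr D)|+4$. Under it, independently over $i$, the density of $D_{ii}$ is proportional to $D_{ii}^{-2}e^{-1/(2D_{ii})}$, and the free entries in column $i$ of $L$ are independent $N(0,D_{ii})$ given $D_{ii}$.

## 3. Model Specification

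We observe
$$
Y=X\beta_0+\epsilon,\qquad \epsilon\sim N_n(0,I_n),
$$
where the rows of $X$ are independent $N_p(0,\Omega_0^{-1})$ and independent of $\epsilon$.

**Definition 1.** When $H$ is known, a *graph-guided prior* is any probability distribution $\Pi$ for $\beta$ that depends only on $H$ and on the quantities defining the parameter class, such as $n,p,s$. When the DAG is unknown, a prior on $(\mathscr D,L,D,\beta)$ is graph-guided if $\beta$ is independent of $(L,D)$ given $\mathscr D$.

In either case, the posterior of $\beta$ given the graph is proportional to $e^{-\|Y-X\beta\|^2/2}$ times its prior given the graph. The prior of Cao and Lee (2020) is graph-guided for all values of its hyperparameters.

Our upper bounds use the following prior. Choose a vertex set $A$ and an integer $d\ge\max_j|N_j\setminus A|$, and put
$$
T_j=(N_j\cup\{j\})\setminus A,\qquad \psi=d+\log p,\qquad \Lambda=\sqrt{(n-|A|)\psi}.
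$$
Let $\phi_j$ be the density on $\mathbb R^{T_j}$ proportional to $e^{-\Lambda\|g\|}$. With all components independent, set
$$
\begin{aligned}
&\beta_A\sim \mathrm{Unif}[-2,2]^A,\qquad \beta_{A^c}=\beta^{(0)}+\sum_{j=1}^p\beta^{(j)},\\
&\beta^{(0)}_i\sim(1-p^{-3})\delta_0+p^{-3}N(0,1),\qquad i\notin A,\\
&\beta^{(j)}\sim(1-e^{-3\psi})\delta_0+e^{-3\psi}\phi_j,\qquad 1\le j\le p .
\end{aligned}\tag{3.1}
$$
Here $\beta^{(j)}$ is zero outside $T_j$.

**Remark 1.** The component $\beta^{(0)}$ carries the strong effects, and $\beta^{(j)}$ lets a whole neighborhood be adjusted at a cost of order $\psi$ in log prior mass. The overlapping decomposition is borrowed from Jacob, Obozinski and Vert (2009), and the group slab from Xu and Ghosh (2015).

## 4. Resolution of Graph-Guided Priors

All quantities except $K$ below may vary with $n$.

**Assumption 1.** $p\ge n$, $s\ge1$ and $s\log p/n\to0$.

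This is the usual range for consistent estimation of an $s$-sparse vector.

**Assumption 2.** $\beta_0$ has at most $s$ nonzero entries, $\|\beta_0\|\le1$, and the eigenvalues of $\Omega_0$ lie in $[1/K,K]$ for a fixed $K\ge60$.

The nonzero coefficients may be arbitrarily small. The bound $K\ge60$ makes the class large enough to contain our examples.

Let $\Theta(H)$ be the set of pairs $(\beta_0,\Omega_0)$ satisfying Assumption 2 with $\Omega_0$ compatible with $H$.

**Definition 2.** A sequence of priors has *resolution* $\lambda_n$ on a class $\Theta$ if, for every $\delta>0$,
$$
\inf_{\Theta}E\,\Pi\big(\|\beta-\beta_0\|_\infty\le\lambda_n,\ \|\beta-\beta_0\|\le\delta\mid Y,X\big)\to1 .
$$
When the DAG is unknown, the event also includes $\mathscr D=\mathscr D_0$.

On this event, the selected set $\{j:|\beta_j|>\lambda_n\}$ contains no null variable and contains every variable with $|\beta_{0j}|>2\lambda_n$. The following elementary lemma provides the benchmark.

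**Lemma 1.** *Under Assumption 1, if all degrees of $H$ are at most $n/2$, the minimax sup-norm rate on $\Theta(H)$ is $\sqrt{\log p/n}$.*

### 4.1 Known graph

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Under Assumption 1, if graph-guided priors have resolution $\lambda_n$ on $\Theta(H)$, then for every fixed $a>0$ and all large $n$,*
$$
n\lambda_n^2\ge c\,\big[\min\{s,d(H,an)\}+\log p\big].
$$

**Theorem 2.** *Under Assumption 1, suppose $|A|+d=o(n)$. For the prior (3.1) there is $C=C(K)$ such that*
$$
\inf_{\Theta(H)}E\,\Pi\Big(\|\beta-\beta_0\|_\infty^2\le C\frac{d+\log p}{n},\ \ \|\beta-\beta_0\|^2\le C\frac{s\log p+|A|}{n}\ \Big|\ Y,X\Big)\to1 .
$$

These bounds give the main result.

**Theorem 3.** *Under Assumption 1, let $\log p\le r_n=o(s)$. The following are equivalent.*

1. *Some sequence of graph-guided priors has resolution $O(\sqrt{r_n/n})$ on $\Theta(H)$.*
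2. *There are vertex sets $A_n$ with $|A_n|=o(n)$ and $\max_j|N_j\setminus A_n|=O(r_n)$.*

When $s/\log p\to\infty$, the choice $r_n=\log p$ identifies exactly the graphs on which a graph-guided prior reaches the rate $\sqrt{\log p/n}$. Here are two examples, both with $d\le s$.

- If $H$ is $d$-regular, averaging over $j$ gives $d(H,n/2)\ge d/2$. By Theorems 1 and 2, the best resolution has order $\sqrt{(d+\log p)/n}$. For $d\gg\log p$, the squared rate exceeds the minimax one by a factor of order $d/\log p$.
- Let $H$ consist of $J$ transcription factors, each joined to its own $d$ genes, together with isolated vertices. If $Jd=o(n)$, the minimax rate is attainable. If $Jd\ge n$, the best resolution has order $\sqrt{(d+\log p)/n}$.

**Remark 2.** The idea behind Theorem 1 is as follows. To estimate the coefficient of a hub, the posterior must adjust its $m$ neighbors in the direction of the edge weights. The prior does not know that direction, so it must leave all $m$ coordinates free. Under a null signal, consistency permits this for only $o(n)$ coordinates. Freeing a further neighborhood incurs an Occam factor, which changes exponentially in $m$ when the covariance of that neighborhood is enlarged. The prior cannot compensate for this change, and a signal with $n\|\beta_0\|^2\ll m$ cannot overcome it.

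**Remark 3.** In the examples used for the degree term, the active variables are a hub and its neighbors. That bound therefore does not come from a disagreement between the support and the graph.

### 4.2 Joint selection of the DAG

**Assumption 3.** $\Omega_0=L_0D_0^{-1}L_0^T$ belongs to the model of a DAG $\mathscr D_0$ whose moral graph has degrees at most $d$, where $1\le d<s$. Every edge has $|(L_0)_{ki}|\ge\kappa$, where
$$
C_*\,s\log p/n\le\kappa^2\le1/d
$$
and $C_*$ is a sufficiently large constant depending on $K$.

The lower bound on $\kappa$ makes the DAG recoverable. The upper bound allows well-conditioned hubs of degree $d$. The interval is nonempty for large $n$ when $s,d=o(\sqrt{n/\log p})$, as in Cao and Lee (2020).

**Theorem 4.** *Under Assumption 1, on the class defined by Assumptions 2 and 3, the best resolution of graph-guided priors has order $\sqrt{(d+\log p)/n}$. It is attained by taking*
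$$
\pi(\mathscr D)\propto\prod_{i=1}^p p^{-M_*s|pa_i(\mathscr D)|}\,\mathbb I\{|pa_i(\mathscr D)|\le d\}
$$
*for a suitable constant $M_*=M_*(K)$, the DAG-Wishart prior of Section 2.2, and the prior (3.1) on the moral graph of $\mathscr D$ with $A=\emptyset$ and $\psi=d+\log p$.*

### 4.3 Behavior of the posterior when the variances are known

The proof of Theorem 1 changes the variances of some covariates. One might hope that standardization removes the loss. The next result shows that knowing the variances is not enough.

Split the vertices into $\lfloor p/(m+1)\rfloor$ independent blocks, and let any remaining covariates be independent $N(0,1)$. Each block has $m$ parents $z\sim N_m(0,I)$ and one child $\rho^Tz+u$, where $u\sim N(0,1)$ is independent and $\rho\in\{\pm m^{-1/2}\}^m$ may differ between blocks. Let $\Theta_\pm$ consist of these designs and all $\beta_0$ allowed by Assumption 2. The graph, the variances and the absolute edge weights are constant on $\Theta_\pm$.

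**Theorem 5.** *Under Assumption 1, let $1\le m<s$ and $p\ge n^{10}$. If priors on $\beta$ that do not depend on the signs of the edge weights have resolution $\lambda_n$ on $\Theta_\pm$, then for all large $n$,*
$$
\lambda_n\ge (m\log p)^{1/4}/(60\sqrt n).
$$

The minimax rate is thus missed whenever $m/\log p\to\infty$.

## 5. Discussion

Within our Gaussian model, the resolution of graph-guided priors is governed by the residual degree. Knowing the graph suffices for the minimax rate when that degree is $O(\log p)$. When it and $s$ are both much larger than $\log p$, no choice of MRF coupling, slab or hyperprior suffices. A prior must then use numerical information about the covariates, as design-dependent priors do.

Some questions remain. Theorem 3 does not cover $r_n$ between the orders $s$ and $s\log p$. We do not know whether Theorem 5 is sharp. Our lower bounds require $\ell_2$ consistency and concern the posterior itself, so they do not restrict corrections applied to posterior draws.

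## Supplementary Material

Constants $c,C>0$ depend only on $K$. "With high probability" (w.h.p.) means with probability tending to one, uniformly over the parameter class. When a posterior draw is involved, it refers to the joint law of the data and the draw.

We use two standard bounds. For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Also, $P(\chi_k>\sqrt k+x)\le e^{-x^2/2}$.

### S1. Auxiliary results

*Proof of Lemma 1.* Let $B=N_j\cup\{j\}$, and let $\bar\beta$ be the population coefficient of the regression of $Y$ on $X_B$, extended by zero. Then $\Omega_0^{-1}(\bar\beta-\beta_0)$ vanishes on $B$. Row $j$ of $\Omega_0$ is supported on $B$, so $\bar\beta_j=\beta_{0j}$.

Given $X_B$, the least squares estimate of this coefficient is Gaussian with mean $\beta_{0j}$ and variance at most $(1+K)/R_j$. Here $R_j\sim\chi^2_{n-|N_j|}/(\Omega_0)_{jj}$ is the residual sum of squares of $X_j$ on $X_{N_j}$. A union bound gives the upper rate.

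For the lower rate, take $\Omega_0=I$ and $\beta_0=\tau e_j$, $1\le j\le p$, with $n\tau^2=(\log p)/2$. Each law has Kullback–Leibler divergence $(\log p)/4$ from the null law. By Fano's inequality, no randomized estimator identifies $j$ w.h.p. Hence any sup-norm radius $\lambda_n$ attained w.h.p. eventually satisfies
$$
n\lambda_n^2\ge(\log p)/8 .\tag{S.1}
$$
This bound needs no degree condition and applies to posterior draws. ∎

**Lemma 2.** *There is $C_0=C_0(K)$ such that, under Assumption 2, uniformly over priors on $\beta$ and $0<\delta\le1$,*
$$
E\,\Pi(\|\beta\|\le\delta,\ \|X\beta\|>C_0\delta\sqrt n\mid Y,X)\to0 .
$$

*Proof.* We may assume the ball $\{\|\beta\|\le\delta\}$ has positive prior mass. Let $\Pi'$ be the prior conditioned on it. The quantity $\int\|Y-X\beta\|^2d\Pi'$ is a sum of $n$ i.i.d. terms with bounded second moments. By Jensen's inequality, $\int e^{-\|Y-X\beta\|^2/2}d\Pi'\ge e^{-Cn}$ w.h.p.

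On that event, the posterior probability in question is at most $e^{Cn}\Pi'(\|X\beta\|>C_0\delta\sqrt n)$. The last factor has expectation at most $P(K\chi_n^2>C_0^2n)\le e^{-2Cn}$ for large $C_0$. ∎

### S2. Proof of Theorem 1

For $\rho\in\{\pm m^{-1/2}\}^m$, put
$$
S_\rho=\begin{pmatrix}1&\rho^T\\ \rho&I+\rho\rho^T\end{pmatrix},\qquad
S_\rho^{-1}=\begin{pmatrix}2&-\rho^T\\-\rho&I\end{pmatrix}.
$$
This is the covariance of a hub that regulates $m$ leaves with weights $\rho$. Its eigenvalues lie in $[1/3,3]$.

Suppose $m\to\infty$ and $m=o(n)$. Let $F_1,\dots,F_J$ be disjoint sets of $m$ vertices, with $Jm\ge an$ for a fixed $a>0$. Let $h_k\notin F_k$ and $B_k=\{h_k\}\cup F_k$. Let $\Sigma^0$ have eigenvalues in $[1/60,3/20]$ and make each $B_k$ uncorrelated with its complement. Set
$$
\eta=10^{-5},\qquad t^2=\eta m/n .
$$

The *null* has covariance $\Sigma^0$ and zero coefficients. The *alternative* $(k,\rho)$ replaces the $B_k$ block of $\Sigma^0$ by $S_\rho$. Its coefficients are $t(1,-2\rho)$ on $B_k$ and zero elsewhere.

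**Lemma 3.** *Let $\delta=\delta_n\to0$. Suppose that under the null*
$$
E\,\Pi(\|\beta\|_\infty\le t/100,\ \|\beta\|\le\delta\mid Y,X)\to1 .
$$
*Then, along some sequence of alternatives $(k,\rho)$,*
$$
E\,\Pi(\beta_{h_k}\ge t/2,\ \|\beta\|\le\delta\mid Y,X)\to0 .
$$

*Proof.* Let $(y,X^0)$ be null data and let $\nu$ be their posterior.

**Step 1: choice of the block.** If $\|\beta\|\le\delta$, at most $\delta n/m$ indices $k$ have $n\|\beta_{F_k}\|^2>\delta m$. This is a fraction at most $\delta/a$ of all indices. By averaging over $k$ and applying Lemma 2, there is a deterministic $k$ for which $\nu(V)\to1$ in probability, where
$$
\begin{aligned}
W&=\{\|\beta\|\le\delta,\ \|X^0\beta\|\le(C_0+3)\delta\sqrt n\},\\
V&=W\cap\{|\beta_{h_k}|\le t/100,\ n\|\beta_{F_k}\|^2\le\delta m\}.
\end{aligned}
$$
Fix this $k$ and omit it from the notation.

**Step 2: a coupling.** Under the alternative, the covariance between the block and the response is
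$$
q=S_\rho\,t(1,-2\rho)=t(-1,-3\rho),
$$
and the response has variance $\varsigma^2=1+5t^2$. In particular, the hub has a positive coefficient but a negative marginal covariance. For large $n$, the matrix
$$
\Gamma=S_\rho-\Sigma^0_{BB}-qq^T/\varsigma^2
$$
has eigenvalues in $[1/7,3]$.

Draw $\rho$ uniformly and an $n\times(m+1)$ standard Gaussian matrix $\Xi$, independently of each other and of the null data. Define
$$
Y=\varsigma y,\qquad X_{B^c}=X^0_{B^c},\qquad X_B=X_B^0+yq^T/\varsigma+\Xi\Gamma^{1/2}.
$$
Comparing covariances shows that, given $\rho$, these data follow the alternative.

Let $\xi=\Xi^Ty/\|y\|$. Choose an event $\mathcal E$, holding w.h.p., on which $\|y\|$ and all singular values of $\Xi$ are $(1+o(1))\sqrt n$ and $\|\xi\|^2\le m+m^{2/3}$. Here and below the $o(\cdot)$ bounds are deterministic.

**Step 3: the change of likelihood.** For a given $\beta$, write
$$
x=\beta_B,\qquad f=X^0\beta,\qquad z=\sqrt n\,\Gamma^{1/2}x,\qquad w=\Xi z/\sqrt n .
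$$
Then $X\beta=f+(q^Tx)y/\varsigma+w$. The alternative posterior is proportional to $e^{R(\beta)}\nu(d\beta)$, where
$$
\begin{aligned}
R(\beta)&=Y^TX\beta-\tfrac12\|X\beta\|^2-y^Tf+\tfrac12\|f\|^2\\
&=\|y\|^2q^Tx+(y-f)^Tw-\tfrac12\|w\|^2
+\Big(\varsigma-1-\frac{q^Tx}{\varsigma}\Big)y^T(f+w)-\frac{(q^Tx)^2\|y\|^2}{2\varsigma^2}.
\end{aligned}
$$
On $\mathcal E$ and for $\beta\in W$, we have $\|f\|+\|w\|=o(\sqrt n)$, $|q^Tx|\le4t\|x\|$ and $\varsigma-1\le3t^2$. The last two terms are therefore $o(m+n\|x\|^2)$.

Let $f_\perp$ be the part of $f$ orthogonal to $y$. Then $(y-f)^Tw=(1+o(1))\xi^Tz-f_\perp^Tw$. Consequently, on $\mathcal E$ and uniformly on $W$,
$$
R(\beta)=nq^Tx+\xi^Tz-\tfrac12\|z\|^2-f_\perp^Tw+o(m+n\|x\|^2).\tag{S.2}
$$
For fixed $\beta\in W$, given $\rho$ and the null data, $\xi\sim N_{m+1}(0,I)$. The variable $f_\perp^Tw$ is then independent of $\xi$ and centered Gaussian, with variance $o(n\|x\|^2)$.

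**Step 4: the denominator.** On $V$ we have $\|x\|\le(1+o(1))t/100$, so $nq^Tx-\|z\|^2/2\ge-0.05nt^2$. The average of $\xi^Tz-f_\perp^Tw$ under $\nu(\cdot\mid V)$ is linear in $\Xi$. It is conditionally centered Gaussian with variance $O(m)$. Since $nt^2=\eta m\to\infty$, Jensen's inequality and (S.2) give
$$
\int e^{R}d\nu\ge\int_Ve^Rd\nu\ge e^{-0.1nt^2}\qquad\text{w.h.p.}\tag{S.3}
$$

**Step 5: the numerator.** Condition on the null data, and fix $\beta\in W$ with $\beta_h\ge t/2$. Then
$$
nq^Tx\le-nt^2/2-3nt\,\rho^T\beta_F .
$$
Put $u=70\eta$. For each $\rho$, a Gaussian change of mean and Chernoff's bound give
$$
\begin{aligned}
E_\xi\big[e^{\xi^Tz-\|z\|^2/2}\,\mathbb I\{\|\xi\|^2\le m+m^{2/3}\}\big]
&=P(\|\xi+z\|^2\le m+m^{2/3})\\
&\le e^{u(m+m^{2/3})}(1+2u)^{-(m+1)/2}e^{-u\|z\|^2/(1+2u)}\\
&\le\exp\{u^2m+o(m)-5\eta n\|x\|^2\}.
\end{aligned}
$$
The last line uses $\log(1+2u)\ge2u-2u^2$ and $\|z\|^2\ge n\|x\|^2/7$. This bound does not depend on $\rho$. Averaging over $\rho$ contributes
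$$
E_\rho\, e^{-3nt\rho^T\beta_F}\le e^{9n^2t^2\|\beta_F\|^2/(2m)}\le e^{4.5\eta n\|x\|^2}.
$$
Also $Ee^{-f_\perp^Tw}=e^{o(n\|x\|^2)}$. The total coefficient of $n\|x\|^2$ is thus negative for large $n$. Since $u^2m=0.049nt^2$, (S.2) yields
$$
E_{\rho,\Xi}\big[e^{R(\beta)}\mathbb I_{\mathcal E}\big]\le e^{-0.45nt^2}.
$$
Neither $\nu$ nor $W$ depends on $(\rho,\Xi)$. By Fubini's theorem and Markov's inequality,
$$
\int_{W\cap\{\beta_h\ge t/2\}}e^Rd\nu\le e^{-0.4nt^2}\qquad\text{w.h.p.}
$$
Together with (S.3), this shows that $W\cap\{\beta_h\ge t/2\}$ has vanishing posterior mass under the alternative.

Finally, on $\mathcal E$, $\|X\beta-X^0\beta\|\le3\delta\sqrt n$ whenever $\|\beta\|\le\delta$. By Lemma 2, the set $\{\|\beta\|\le\delta\}\setminus W$ also has vanishing posterior mass. The conclusion holds on average over $\rho$, and hence for some $\rho$. ∎

*Proof of Theorem 1.* Put $m=\min\{s,d(H,an)\}-1$. By (S.1), it suffices to consider those $n$ with $m\ge\log p$.

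Choose the sets $F_k$ successively. While their union has at most $an$ vertices, some vertex $h_k$ has $m$ neighbors outside it, and we take these as $F_k$. The process ends with $Jm>an$. With $\Sigma^0=I/20$, the null and all alternatives lie in $\Theta(H)$ for large $n$.

By a diagonal argument, Definition 2 also holds with some $\delta_n'\to0$ in place of $\delta$. Set $\delta_n=\delta_n'+3t$. Suppose $\lambda_n\le t/100$ along a subsequence. Then the hypothesis of Lemma 3 holds. Definition 2 also forces the posterior mass of $\{\beta_{h_k}\ge t/2,\ \|\beta\|\le\delta_n\}$ to tend to one, uniformly over the alternatives. This contradicts Lemma 3. Hence $n\lambda_n^2\ge10^{-9}m$ eventually, and (S.1) completes the proof. ∎

### S3. Proofs of Theorems 2 and 3

Write $\Delta=\beta-\beta_0$. We first treat the prior on $A^c$.

**Lemma 4.** *Consider the regression with at most $p$ covariates, whose covariance $\Sigma$ has eigenvalues in $[1/K,K]$. Let Assumption 1 hold and let $\beta_0$ be as in Assumption 2. Let $T_1,\dots,T_p$ be any sets of at most $d+1=o(n)$ coordinates, and use the prior (3.1) with these sets and $A=\emptyset$. Fix vectors $v_j$ supported on $T_j$ with $\|v_j\|\le K$. Then w.h.p.*
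$$
\|\Delta\|^2\le Cs\log p/n,\qquad\max_j|v_j^T\Sigma\Delta|\le C\lambda,\qquad\text{where }\lambda=\sqrt{\psi/n}.
$$

*Proof.* **Step 1: global contraction.** This step follows the prior mass argument of Castillo, Schmidt-Hieber and van der Vaart (2015). Let
$$
\mathcal L(\beta)=\exp\{\epsilon^TX\Delta-\|X\Delta\|^2/2\},
$$
so that $E(\mathcal L(\beta)\mid X)=1$. Consider the draws for which all $\beta^{(j)}$, $j\ge1$, vanish, $\beta^{(0)}$ has the support of $\beta_0$, and $\|\Delta\|_\infty\le n^{-2}$. They have prior mass at least $(0.1p^{-5})^s/2$, and w.h.p. $\mathcal L\ge1/2$ on all of them. Thus
$$
\int\mathcal L\,d\Pi\ge p^{-7s}\qquad\text{w.h.p.}\tag{S.4}
$$

Let
$$
\mathcal C=\#\{i:\beta_i^{(0)}\ne0\}\log p+\#\{j\ge1:\beta^{(j)}\ne0\}\,\psi .
$$
Under the prior, $Ee^{\mathcal C}\le(1+p^{-2})^{2p}\le2$, so $\Pi(\mathcal C>8s\log p)\le2p^{-8s}$. By (S.4), a posterior draw satisfies w.h.p. both $\mathcal C\le8s\log p$ and $\mathcal L(\beta)\ge p^{-8s}$.

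Since $|T_j|\le\psi$, the first property places $\Delta$ in one of at most $(2p+1)^{8s}$ fixed subspaces, each of dimension at most $9s\log p$. By a union bound, w.h.p. all vectors in these subspaces satisfy
$$
\|X\Delta\|^2\ge n\|\Delta\|^2/(2K),\qquad|\epsilon^TX\Delta|\le C\sqrt{s\log p}\,\|X\Delta\| .
$$
The second property then gives
$$
\|X\Delta\|^2+n\|\Delta\|^2\le Cs\log p .\tag{S.5}
$$

**Step 2: residual correlations.** W.h.p., every nonempty $T_j$ has Gram matrix $X_{T_j}^TX_{T_j}$ with eigenvalues in $[n/(2K),2Kn]$. Fix such data, put $T=T_j$, and condition on all components except $g=\beta^{(j)}$. The conditional likelihood is proportional to $e^{-\|X_T(g-z)\|^2/2}$, where $z$ is the least squares value of $g$, and
$$
X_T^T(Y-X\beta)=X_T^TX_T(z-g).
$$

Under $\phi_j$ the mean of $\|g\|$ is $|T|/\Lambda\le\lambda$, so the ball of radius $2\lambda$ has mass at least $1/2$. Since $\phi_j(g)\ge e^{-\Lambda\|z\|}\phi_j(g-z)$, the conditional normalizing constant is at least
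$$
\tfrac12\exp\{-(3+4K)\psi-\Lambda\|z\|\}.
$$
The triangle inequality also gives $\phi_j(g)\le e^{-\Lambda\|z\|+2\Lambda\|g-z\|}\phi_j(g-z)$. For $M\ge4K$, the slab therefore contributes to $\{\|g-z\|>M\lambda\}$ an unnormalized mass of at most
$$
e^{-\Lambda\|z\|}\sup_{r\ge M\lambda}e^{2\Lambda r-nr^2/(4K)}
=\exp\{-\Lambda\|z\|+(2M-M^2/(4K))\psi\}.
$$
The atom at zero lies in this set only if $\|z\|>M\lambda$, and then it obeys the same bound. For large $M$, the conditional probability of the set is at most $e^{-2\psi}\le p^{-2}$. Hence w.h.p.
$$
\max_j\|X_{T_j}^T(Y-X\beta)\|\le Cn\lambda .\tag{S.6}
$$

**Step 3: passage to the population covariance.** We use a leave-one-out argument, in the spirit of Javanmard and Montanari (2018). Let $v$ be a nonzero $v_j$, rescaled so that $v^T\Sigma v=1$. Put
$$
U=Xv,\qquad X^\perp=X-Uv^T\Sigma,\qquad x=v^T\Sigma\Delta,\qquad f=X^\perp\Delta .
$$
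Then $U\sim N_n(0,I)$, $X^\perp$ and $\epsilon$ are independent, and
$$
Y-X\beta=\epsilon-xU-f .\tag{S.7}
$$
W.h.p., for all $j$, we have $0.9n\le\|U\|^2\le4n$, $\|\epsilon\|\le2\sqrt n$ and $|U^T\epsilon|\le C\sqrt{n\log p}$. By (S.5), we also have $|x|\le1$ and $\|f\|\le\sqrt n/10$.

Split $[-1,1]$ into $2n^2$ intervals $I_l$ of length $n^{-2}$, and pick $x_l\in I_l$. The Gaussian vectors $R_l=\epsilon-x_lU$ and $U_l=U+x_l\epsilon$ are independent. Define the probability measure
$$
\nu_l(d\beta)\propto e^{-\|R_l-f\|^2/2}\,\mathbb I\{x\in I_l,\ \|f\|\le\sqrt n/10\}\,\Pi(d\beta),
$$
omitting sets of prior mass zero. It depends only on $(R_l,X^\perp)$, so it is independent of $U_l$. Therefore
$$
E\,\nu_l\big(|U_l^Tf|>\sqrt{n\log p}\big)\le2p^{-25}.
$$
When $\|U\|,\|\epsilon\|\le2\sqrt n$, the exponent defining $\nu_l$ differs from $-\|Y-X\beta\|^2/2$ by $O(1/n)$ on the indicated set. The posterior conditioned on that set is then at most $2\nu_l$. A union bound over $j$ and $l$ shows that w.h.p. $|U_l^Tf|\le\sqrt{n\log p}$ for the interval containing $x$, simultaneously for all $j$.

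Since $U=(U_l-x_lR_l)/(1+x_l^2)$ and $\|R_l\|\le4\sqrt n$, it follows that
$$
|U^Tf|\le\sqrt{n\log p}+0.4n|x|+1 .
$$
Multiply (S.7) by $U^T$ and use (S.6). This gives $0.9n|x|\le Cn\lambda+0.4n|x|$, as required. ∎

*Proof of Theorem 2.* First replace the uniform prior on $\beta_A$ by Lebesgue measure. Write $\Omega=\Omega_0$, $B=A^c$ and $\Sigma'=(\Omega_{BB})^{-1}$. Then
$$
X_B=-X_A\Omega_{AB}\Sigma'+Z,
$$
where $Z$ has independent $N(0,\Sigma')$ rows and is independent of $X_A$. The eigenvalues of $\Sigma'$ lie in $[1/K,K]$.

Let the columns of $Q$, chosen as a function of $X_A$, be an orthonormal basis of the orthogonal complement of its column space. Integrating out $\beta_A$ shows that the posterior of $\beta_B$ is that of the regression
$$
Q^TY=Q^TZ\beta_{0B}+Q^T\epsilon .
$$
This is the model of Lemma 4, with $n-|A|$ observations and covariance $\Sigma'$.

With $G=X_A^TX_A$ and an independent standard Gaussian vector $\zeta$, a posterior draw satisfies
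$$
\Delta_A=\Omega_{AB}\Sigma'\Delta_B+e,\qquad e=G^{-1}X_A^T(\epsilon-Z\Delta_B)+G^{-1/2}\zeta .
$$
Given $X_A$, the pair $(X_A^T\epsilon,X_A^TZ)$ is independent of the projected data, and hence of $\Delta_B$. So, given $(X_A,\Delta_B)$,
$$
e\sim N\big(0,(2+\Delta_B^T\Sigma'\Delta_B)G^{-1}\big).
$$
Thus w.h.p. $\|e\|_\infty^2\le C\log p/n$ and $\|e\|^2\le C(|A|+\log p)/n$.

Put $v_j=\Omega_{Bj}$, which is supported on $T_j$ and has norm at most $K$. Then $\Delta_j=v_j^T\Sigma'\Delta_B+e_j$ for $j\in A$, and $\Delta_j=v_j^T\Sigma'\Delta_B$ for $j\in B$. Lemma 4 gives both asserted bounds.

The actual posterior is the flat-prior posterior conditioned on $\|\beta_A\|_\infty\le2$. For large $n$ this event contains the event in the theorem, so conditioning can only increase the probability of the latter. ∎

*Proof of Theorem 3.* Theorem 2 shows that (2) implies (1). Conversely, (1), Theorem 1 and $r_n=o(s)$ give $d(H,an)\le C'r_n$ for every fixed $a>0$ and all large $n$, with $C'$ independent of $a$. Letting $a$ decrease to zero sufficiently slowly gives (2). ∎

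### S4. Proof of Theorem 4

**Lower bound.** The bound (S.1) applies with the empty DAG, so we may assume $d\ge\log p$. Let $\mathscr D_0$ consist of $J=\lfloor p/(d+1)\rfloor$ disjoint stars, each with a hub that is the parent of $m=d$ leaves. Then $Jm\ge n/2$ for large $n$.

Let $20\Sigma^0$ be block diagonal, with a block $S_\rho$ having positive weights for each star, and with ones for the remaining vertices. The null and all alternatives of Section S2 have DAG $\mathscr D_0$ and edge weights of magnitude $d^{-1/2}\ge\kappa$. For any event $\mathcal A$ concerning $\beta$,
$$
\Pi(\mathscr D=\mathscr D_0,\ \mathcal A\mid Y,X)\le\Pi(\mathcal A\mid\mathscr D_0,Y,X).
$$
The right side is the regression posterior for the prior $\Pi(d\beta\mid\mathscr D_0)$. As in the proof of Theorem 1, Lemma 3 gives $n\lambda_n^2\ge10^{-9}d$ eventually.

**Upper bound.** Given $\mathscr D=\mathscr D_0$, Theorem 2 applies. It remains to show that the posterior selects $\mathscr D_0$. We use a nodewise comparison of the kind in Cao, Khare and Ghosh (2019).

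Given $X$ alone, the parent sets are independent under the posterior. A candidate $P$ for vertex $i$ has weight
$$
\omega_i(P)=p^{-M_*s|P|}\det(I+X_P^TX_P)^{-1/2}(1+R_P)^{-n/2-1},
$$
where $R_P=\min_\varphi\{\|X_i-X_P\varphi\|^2+\|\varphi\|^2\}$.

Write $X_i=X_{P_0}\varphi_0+e$, where $P_0$ is the true parent set. Here $\|\varphi_0\|\le K$, and $e$ is independent of the columns with larger indices, with variance in $[1/K,K]$. W.h.p., for all $i$ and $P$, the projection of $e$ on the span of $X_{P\cup P_0}$ has squared norm at most $Cd\log p$. The Gram matrix of these columns also has eigenvalues in $[n/(2K),2Kn]$. With $k=|P_0\setminus P|$, it follows that
$$
R_P\ge\|e\|^2+n\kappa^2k/(4K)-Cd\log p,\qquad R_{P_0}\le\|e\|^2+K^2 .
$$
W.h.p., all the numbers $1+R_P$ lie in $[cn,Cn]$ and all the determinants lie in $[1,(Cn)^d]$. Hence
$$
\log\frac{\omega_i(P)}{\omega_i(P_0)}\le-M_*s(|P|-|P_0|)\log p-cn\kappa^2k+Cs\log p .
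$$
For $P\supsetneq P_0$, this is at most $-11s\log p$ when $M_*=C+11$. For any other $P\ne P_0$ we have $k\ge1$ and $|P_0|-|P|\le k$, so the same bound holds when $C_*$ is large.

Each vertex has at most $p^s$ candidates. Therefore, w.h.p.,
$$
\sum_{\mathscr D\ne\mathscr D_0}\frac{\pi(\mathscr D\mid X)}{\pi(\mathscr D_0\mid X)}\le(1+p^{-10s})^p-1\le p^{-8s}.
$$
Observing $Y$ multiplies the weight of $\mathscr D$ by $\int\mathcal L\,d\Pi(\cdot\mid\mathscr D)$. This factor has conditional mean one given $X$. For $\mathscr D_0$ it is w.h.p. at least $p^{-7s}$, by (S.4). The posterior odds against $\mathscr D_0$ are thus $O_P(p^{-s})$. ∎

### S5. Proof of Theorem 5

Put $\lambda=(m\log p)^{1/4}/(60\sqrt n)$, so that $\lambda\to0$ and $n\lambda^2\to\infty$. Suppose $\lambda_n\le\lambda$ along a subsequence.

Draw all signs uniformly, and choose a block $k$ uniformly among the $J$ blocks. Let $Z$ contain its parent columns and put $V=Z\rho$, so that its child column is $V+U$. Write $\beta=(b,\theta,\beta')$ for the child, parent and remaining coordinates, and $f=X'\beta'$ for the fit from the remaining columns. Take $\beta_0=(2\lambda,-30\lambda\rho,0)$. Then
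$$
Y-X\beta=\epsilon-Z\theta-f-g_b,\qquad g_b=(28\lambda+b)V+(b-2\lambda)U .
$$

Except with probability $e^{-cn}$, the columns of the block have operator norm at most $2\sqrt n$. On that event the following sets are nested:
$$
\begin{aligned}
W_1&=\{\|\beta\|\le\delta,\ \|f\|\le(C_0+2)\delta\sqrt n\}\\
\subset W_2&=\{\|\beta\|\le\delta,\ \|X\beta\|\le(C_0+4)\delta\sqrt n\}\\
\subset W_3&=\{\|\beta\|\le\delta,\ \|f\|\le(C_0+6)\delta\sqrt n\}.
\end{aligned}
$$
By Definition 2 and Lemma 2, there is $\delta=\delta_n\to0$ such that the posterior concentrates on $\mathcal A=W_1\cap\{\lambda\le b\le3\lambda\}$. We show that its mass tends to zero instead. Define
$$
\begin{aligned}
\mathcal M(y)&=\int_{W_1\cap\{|b|\le3\lambda\}}e^{-\|y-Z\theta-f\|^2/2}d\Pi,\\
\mathcal O(y)&=\int_{W_3\cap\{\|(b,\theta)\|\le n^{-2}\}}e^{-\|y-f\|^2/2}d\Pi .
\end{aligned}
$$

**Step 1.** Let $y\sim N_n(0,vI)$, with $1\le v\le2$, be independent of everything else. The integral $\mathcal I=\int_{W_2}e^{-\|y-X\beta\|^2/2}d\Pi$ does not depend on $k$. Each $\beta\in W_2$ has at most $n^4$ blocks of norm above $n^{-2}$. So, for all but $2n^4$ values of $k$, at least half of $\mathcal I$ comes from $\|(b,\theta)\|\le n^{-2}$. Removing such a small block changes the exponent by $o(1)$ when $\|y\|\le2\sqrt n$. Thus $\mathcal I\le4\mathcal O(y)$, except with probability $2n^4/J+e^{-cn}$.

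Replacing $(\rho,U)$ by $(-\rho,-U)$ preserves the joint law, negates the child column, and leaves $\mathcal M$ and $\mathcal O$ unchanged. The two resulting values of $\mathcal I$ sum to at least $2e^{-18n\lambda^2}\mathcal M(y)$, because $b^2\|V+U\|^2/2\le18n\lambda^2$. Since $J\ge p/n$,
$$
\mathcal M(y)\le4e^{18n\lambda^2}\mathcal O(y)\tag{S.8}
$$
except with probability at most $5p^{-1/2}$.

**Step 2.** We transfer (S.8) to $y=\epsilon-g_b$, for $b\in\{\lambda,3\lambda\}$, by the second moment method (see Ingster, Tsybakov and Verzelen, 2010). The event (S.8) depends only on $(k,y,Z,X')$. Compare the law of these variables with their law in Step 1, for the matching variance $v$.

Put $\alpha=28\lambda+b\le31\lambda$, and let $\rho'$ be an independent copy of $\rho$. By Mehler's formula, the likelihood ratio has second moment
$$
E(1-\alpha^2\rho^T\rho'/v)^{-n}\le Ee^{2n\alpha^2|\rho^T\rho'|}\le2e^{2n^2\alpha^4/m}\le2p^{1/4}.
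$$
By the Cauchy–Schwarz inequality, (S.8) holds w.h.p. at both values of $y$.

**Step 3.** If $\mathcal O(\epsilon)=0$, then $\mathcal O$ vanishes identically. Otherwise, for fixed $b\in\{0,\lambda,3\lambda\}$,
$$
\mathcal O(\epsilon-g_b)e^{\|g_b\|^2/2}=\mathcal O(\epsilon)\,e^{g_b^T\epsilon}\langle e^{-g_b^Tf}\rangle,
$$
where $\langle\cdot\rangle$ is the average under the normalized integrand of $\mathcal O(\epsilon)$. The Gaussian vector $g_b$ has coordinate variance $O(\lambda^2)$ and is independent of $(\epsilon,k,X')$. Since $\|f\|=o(\sqrt n)$ on $W_3$, Jensen's inequality from below and Markov's inequality from above give $\log\langle e^{-g_b^Tf}\rangle=o_P(n\lambda^2)$. In both cases,
$$
\mathcal O(\epsilon-g_b)e^{\|g_b\|^2/2}=\mathcal O(\epsilon)e^{o_P(n\lambda^2)}.\tag{S.9}
$$

**Step 4.** For any vector $r$, the function $b\mapsto\exp\{-\|r-g_b\|^2/2+\|g_b\|^2/2\}$ is convex. On $[\lambda,3\lambda]$ it is therefore bounded by the sum of its endpoint values. On the same interval, $\|g_b\|^2\ge(841-o_P(1))n\lambda^2$. By (S.8) and (S.9), the unnormalized posterior mass of $\mathcal A$ is w.h.p. at most
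$$
\mathcal O(\epsilon)\exp\{(-420.5+18+o_P(1))n\lambda^2\}.
$$
On the other hand, $Y=\epsilon-g_0$ and $\|g_0\|^2=(788+o_P(1))n\lambda^2$. The total mass is positive, and w.h.p. it is at least
$$
\mathcal O(Y)/2=\mathcal O(\epsilon)\exp\{(-394+o_P(1))n\lambda^2\}.
$$
Hence $\Pi(\mathcal A\mid Y,X)\le e^{-8n\lambda^2}$ w.h.p., which is the required contradiction. ∎
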